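# A short convergence proof for nonconvex equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of Bounkhel's convergence theorem for an iteration that seeks a common solution of a nonconvex equilibrium problem and of a fixed-point problem for a relatively nonexpansive mapping. Suppose that the space is smooth and uniformly convex, that a common solution exists, and that the resolvents are everywhere defined. We prove that the generalized projections of the iterates onto the common solution set converge strongly in two cases. In the first, the nonconvexity parameter $\theta$ is at most the monotonicity ratio $\sigma$ of the bifunction. In the second, the bifunction vanishes identically, as the original statement literally requires, and $2t\theta<1$ for a step size $t$. The proof uses no prox-regularity, subdifferential calculus or projection inequality. If the bifunction is required to vanish only on the diagonal, a planar example shows that the conclusion can fail whenever $\theta>\sigma$.

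**Keywords:** nonconvex equilibrium problems; relatively nonexpansive mappings; generalized projection; asymptotic center

**Mathematics Subject Classification:** 47H09, 47J25, 49J53

## 1. Introduction

Let $K$ be a nonempty subset of a real Banach space $X$ and let $f:K\times K\to\mathbb R$. The equilibrium problem of Blum and Oettli [8] asks for $p\in K$ with $f(p,y)\ge0$ for all $y\in K$. To allow nonconvex data, Bounkhel and Al-Sinan [11] added a quadratic term to this inequality in Hilbert spaces. In a smooth Banach space with duality mapping $J$, the problem becomes (see [9]):

$$\text{find } p\in K \text{ such that } f(p,y)+\theta\,\phi(y,p)\ge0\quad\text{for all } y\in K. \tag{1.1}$$

Here $\theta\ge0$ and

$$\phi(y,x)=\|y\|^2-2\langle Jx,y\rangle+\|x\|^2,$$

which is written $V(J(x);y)$ in [10].

For convex data, Takahashi and Zembayashi [16] studied an iteration for finding an equilibrium that is also fixed by a relatively nonexpansive mapping. Bounkhel [10] carried it over to (1.1) with $K$ uniformly prox-regular. His main result, [10, Theorem 4.1], asserts that the generalized projections $y_n$ of the iterates $x_n$ onto the common solution set $C$ converge strongly. His argument passes through a subdifferential sum rule, metric regularity, an intersection theorem for prox-regular sets, and the theory of projections onto such sets.

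Our aim is to replace this argument by two observations. First, $C$ is an intersection of closed half-spaces, without any assumption on the shape of $K$. Second, $\{y_n\}$ is a minimizing sequence for the single function $\lim_n\phi(\cdot,x_n)$ on $C$. The midpoint argument that shows that the projections exist therefore also shows that they converge. This is a saving in the convex case too, where the argument of [16] needs in addition Alber's projection inequality [1] and a lower estimate for $\phi$ from [13].

The statement in [10] needs care. It assumes $f\equiv0$ on $K\times K$, presumably a misprint for $f(x,x)=0$. It also assumes $\theta<\sigma+1/(2t)$, where $\sigma$ is the monotonicity ratio of $f$, without quantifying $t$. Keeping its other hypotheses, we settle each reading.

1. With $f\equiv0$, as printed, the theorem is true, and we prove it.
2. With $f(x,x)=0$ and the inequality required for all $t>0$, that is, with $\theta\le\sigma$, the theorem is true, and we prove it.
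3. With $f(x,x)=0$ and the inequality required only for the step sizes used, the additional range $\theta>\sigma$ is admitted. There the theorem is false, and we give a counterexample for every such pair $(\sigma,\theta)$.

Both observations have precedents. Fixed-point sets were described by half-spaces by Bauschke and Combettes [5] and, for Bregman distances, by Bauschke, Borwein and Combettes [3, Proposition 3.3]; see also [4, Section 4.1]. The minimizer of the limit function is an analogue of Edelstein's asymptotic center [12]. In Hilbert spaces, the projections of a Fejér monotone sequence are known to converge to that center; see [6, Proposition 11.18] and [2, Fact 3.3]. Our contribution is to show that these ideas make the nonsmooth analysis in [10] unnecessary, and to determine the parameters for which its theorem holds.

Section 2 contains the midpoint argument and Section 3 the half-space description. Section 4 proves the main theorem, gives the counterexample, and derives the companion result [10, Theorem 4.3] under readings 1 and 2.

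## 2. Preliminaries

Throughout, $X$ is smooth and uniformly convex. We use the following textbook facts (see [15]): $X$ is reflexive, $J:X\to X^*$ is a bijection, $\langle Jx,x\rangle=\|x\|^2=\|Jx\|^2$, and $2J$ is the Gâteaux derivative of $\|\cdot\|^2$.

Put $\Delta(a,b)=\|a\|^2+\|b\|^2-2\|\frac{a+b}2\|^2$. The definition of $\phi$ gives

$$\phi(p,x)\ge(\|p\|-\|x\|)^2, \tag{2.1}$$

$$\phi(p,u)=\phi(p,z)+\phi(z,u)+2\langle Ju-Jz,z-p\rangle, \tag{2.2}$$

$$\phi(a,x)+\phi(b,x)-2\phi\big(\tfrac{a+b}2,x\big)=\Delta(a,b). \tag{2.3}$$

We use uniform convexity in its sequential form: for bounded sequences,

$$\Delta(a_n,b_n)\to0\quad\Longrightarrow\quad\|a_n-b_n\|\to0. \tag{2.4}$$

Indeed, $\Delta(a,b)\ge\frac12(\|a\|-\|b\|)^2$. So along any subsequence on which $\|a_n\|$ converges, $\|b_n\|$ and $\|\frac{a_n+b_n}2\|$ have the same limit, and uniform convexity gives $a_n-b_n\to0$.

Taking $x=b$ in (2.3) gives $\Delta(a,b)\le\phi(a,b)$. Hence $\phi(a,b)=0$ only if $a=b$, and

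$$2\langle Ja-Jb,a-b\rangle=\phi(a,b)+\phi(b,a)>0\qquad(a\ne b). \tag{2.5}$$

**Definition 2.1.** A mapping $S:K\to K$ with fixed-point set $F(S)\neq\emptyset$ is *relatively quasi-nonexpansive* if $\phi(p,Sx)\le\phi(p,x)$ for all $p\in F(S)$ and $x\in K$. It is *relatively nonexpansive* if, in addition, $x_n\in K$, $x_n\rightharpoonup x\in K$ and $x_n-Sx_n\to0$ imply $Sx=x$.

**Lemma 2.2.** *Let $C\subset X$ be nonempty, closed and convex.*

1. *For every $x\in X$, the function $\phi(\cdot,x)$ has a unique minimizer on $C$, the generalized projection $\pi_C(Jx)$.*
2. *Suppose that $\{\phi(p,x_n)\}$ is nonincreasing for every $p\in C$, with limit $h(p)$. Then $h$ has a unique minimizer $\bar y$ on $C$, and $\pi_C(Jx_n)\to\bar y$ strongly.*

*Proof.* Let $\{x_n\}$ be as in (2). By (2.1), $M=\sup_n\|x_n\|$ is finite and $\|p\|\le M+\sqrt{h(p)}$ on $C$. Thus minimizing sequences of $h$ are bounded. The functions $\phi(\cdot,x_n)-\|\cdot\|^2$ are $2M$-Lipschitz, so $h$ is continuous. Passing to the limit in (2.3) gives

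$$\Delta(a,b)\le h(a)+h(b)-2\inf_Ch\qquad(a,b\in C).$$

By (2.4), the difference of any two minimizing sequences tends to $0$. This applies in particular to two subsequences of one minimizing sequence. Hence all minimizing sequences are Cauchy and have a common limit $\bar y\in C$, which is the unique minimizer of $h$.

For a constant sequence $\{x_n\}$, this proves (1). In general, $y_n=\pi_C(Jx_n)$ satisfies

$$h(y_n)\le\phi(y_n,x_n)\le\phi(p,x_n)\to h(p)\qquad\text{for every } p\in C.$$

So $\{y_n\}$ is a minimizing sequence of $h$, and $y_n\to\bar y$. $\square$

## 3. Nonconvex equilibrium problems and their resolvents

Let $EP(f,\theta)$ be the solution set of (1.1), and put $G(z,y)=f(z,y)+\theta\phi(y,z)$. For $t>0$ and $u\in X$, the resolvent of [10] is

$$T_{t,\theta}(u)=\Big\{z\in K:\ G(z,y)\ge\tfrac1t\langle Ju-Jz,y-z\rangle\ \text{ for all } y\in K\Big\}.$$

Its domain is the set of $u$ with $T_{t,\theta}(u)\neq\emptyset$. By definition, $p\in T_{t,\theta}(p)$ if and only if $p\in EP(f,\theta)$.

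We say that $f$ is *monotone with ratio* $\sigma\ge0$ if

$$f(x,y)+f(y,x)\le-\sigma\,[\phi(x,y)+\phi(y,x)]\qquad(x,y\in K).$$

We work under either of the following conditions.

**(C1)** $f$ is monotone with ratio $\sigma$, and $\theta\le\sigma$.

**(C2)** $f\equiv0$, and there is $t>0$ with $2t\theta<1$ and $\operatorname{dom}T_{t,\theta}=X$.

**Proposition 3.1.** *Assume (C1), and let $T=T_{t,\theta}$ have domain $X$.*

1. *$T$ is single-valued, and $\phi(p,Tu)+\phi(Tu,u)\le\phi(p,u)$ for all $u\in X$ and $p\in EP(f,\theta)$.*
2. *If $S:K\to K$ is relatively quasi-nonexpansive, then $C=F(S)\cap EP(f,\theta)$ is closed and convex.*

*Proof.* (1) Let $s>0$, $z\in T_{s,\theta}(u)$ and $w\in T_{t,\theta}(v)$. Test the two defining inequalities at $w$ and $z$, respectively, and add them. Since $G(z,w)+G(w,z)\le0$ by (C1), we get

$$\Big\langle\frac{Ju-Jz}{s}-\frac{Jv-Jw}{t},\,z-w\Big\rangle\ge0. \tag{3.1}$$

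Take $s=t$. For $v=u$, (3.1) and (2.5) give $z=w$. For $v=w=p$, (3.1) and (2.2) give the stated inequality.

(2) Put $H(x,z)=\{p\in X:\phi(p,z)\le\phi(p,x)\}$. The term $\|p\|^2$ cancels in this inequality, so $H(x,z)$ is a closed half-space or all of $X$. We claim that

$$C=\bigcap_{u\in X}H(u,Tu)\ \cap\ \bigcap_{x\in K}H(x,Sx).$$

The inclusion $\subset$ follows from (1) and Definition 2.1. Let $p$ belong to the right-hand side. Choosing $u=p$ gives $\phi(p,Tp)=0$, so $p=Tp\in EP(f,\theta)\subset K$. We may therefore choose $x=p$, which gives $Sp=p$. $\square$

The next proposition reduces (C2) to (C1). It is needed only for the literal reading of [10].

**Proposition 3.2.** *Under (C2), $EP(0,\theta)=K=EP(0,0)$, and $T_{s,\theta}=T_{s,0}$ for every $s>0$.*

*Proof.* The first assertion and the inclusion $T_{s,0}(u)\subset T_{s,\theta}(u)$ follow from $\theta\phi\ge0$. Note that $T_{s,0}$ does not depend on $s$. For the reverse inclusion we may assume $\theta>0$, so that $c=2t\theta\in(0,1)$.

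Let $z\in T_{t,\theta}(u)$ and $\xi=Ju-Jz$. Then $2\langle\xi,y-z\rangle\le c\,\phi(y,z)$ for all $y\in K$. Define $v$ by $Jv=Jz+\xi/c$, and choose $w\in T_{t,\theta}(v)$. We have

$$2\langle Jv-Jz,w-z\rangle\le\phi(w,z),\qquad 2\langle Jv-Jw,z-w\rangle\le c\,\phi(z,w).$$

The left-hand sides add up to $\phi(w,z)+\phi(z,w)$. Since $c<1$, it follows that $w=z$, so $z\in T_{t,\theta}(v)$. Repeating this step gives $2\langle\xi,y-z\rangle\le c^k\phi(y,z)$ for all $k\ge1$ and $y\in K$. Hence $z\in T_{t,0}(u)$.

In particular, $T_{t,0}$ has domain $X$. Proposition 3.1(2), with $\theta=\sigma=0$ and $S$ the identity, shows that $K$ is convex. Now let $s>0$ be arbitrary, $z\in T_{s,\theta}(u)$ and $y\in K$. By Gâteaux differentiability,

$$\lambda\langle Ju-Jz,y-z\rangle\le s\theta\,\phi(z+\lambda(y-z),z)=o(\lambda)\qquad(\lambda\downarrow0).$$

Hence $z\in T_{s,0}(u)$. $\square$

## 4. Convergence results

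**Theorem 4.1.** *Let $X$ be smooth and uniformly convex, let $K\subset X$, and assume (C1) or (C2). Let $S:K\to K$ be relatively quasi-nonexpansive with $C=F(S)\cap EP(f,\theta)\ne\emptyset$. Let $\alpha_n\in[0,1]$ and $r_n>0$, with $\operatorname{dom}T_{r_n,\theta}=X$ for all $n$. Then, for every $x_0\in K$, the sequences*

$$u_{n+1}=J^{-1}\big(\alpha_nJx_n+(1-\alpha_n)JSx_n\big),\qquad x_{n+1}=T_{r_n,\theta}(u_{n+1}),\qquad y_n=\pi_C(Jx_n)$$

*are well defined, and $\{y_n\}$ converges strongly to a point $\bar y\in C$. This point is the unique minimizer on $C$ of $h=\lim_n\phi(\cdot,x_n)$.*

*Proof.* Under (C2), Proposition 3.2 allows us to replace $\theta$ by $0$, so we may assume (C1). By Proposition 3.1, the resolvents are single-valued and $C$ is closed and convex. For $p\in C$, Proposition 3.1(1) and the convexity of $\|\cdot\|^2$ on $X^*$ give

$$\phi(p,x_{n+1})\le\phi(p,u_{n+1})\le\alpha_n\phi(p,x_n)+(1-\alpha_n)\phi(p,Sx_n)\le\phi(p,x_n).$$

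Lemma 2.2 now applies. $\square$

**Remark 4.2.** Theorem 4.1 of [10] concerns the same iteration, with $S$ relatively nonexpansive, $C\ne\emptyset$, and everywhere defined resolvents. It allows $r_n\ge0$, but the resolvent is defined only for $r_n>0$. Its remaining hypotheses are as follows.

- (a) $X$ is $q$-uniformly convex, $p$-uniformly smooth and $V$-proximal trustworthy.
- (b) $K$ is closed and $V$-uniformly prox-regular with a constant $r>1$, and $\inf_C\phi(\cdot,x_0)<r^2$.
- (c) For some $\beta>0$, $\beta\mathbb B\subset T_K(v)\cap\mathbb B-T_E(w)\cap\mathbb B$ for all $v\in K$ and $w\in E$ within a fixed distance of a common point of $E$. Here $E=EP(f,\theta)$, $\mathbb B$ is the unit ball, and $T_K$, $T_E$ are tangent cones.
- (d) $f$ is upper semicontinuous in its first variable, lower semicontinuous in its second, and monotone with ratio $\sigma$.
- (e) $f\equiv0$ on $K\times K$, and $0\le\theta<\sigma+1/(2t)$.

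Suppose that (e) is read as printed. If $K$ has at least two points, then monotonicity forces $\sigma=0$, and (C2) holds. If $K$ is a singleton, then (C1) holds with ratio $\theta$. Suppose instead that $f$ need vanish only on the diagonal and that the inequality in (e) is required for all $t>0$. Then (C1) holds.

So Theorem 4.1 contains the theorem of [10] under readings 1 and 2. It does so without trustworthiness, power-type moduli, (b), (c) or semicontinuity. The following example disposes of reading 3.

**Example 4.3.** Let $0\le\sigma<\theta$, put $\varepsilon=\theta-\sigma$, and take any $t>0$ with $\theta<\sigma+1/(2t)$. Let $X=K$ be the Euclidean plane and let $S$ be the identity. For $x=(a,b)$ and $y=(a',b')$, define

$$f(x,y)=\varepsilon b(a-a')-\theta\|x-y\|^2.$$

This function is continuous and vanishes on the diagonal. It is monotone with ratio $\sigma$, because

$$f(x,y)+f(y,x)=\varepsilon(a-a')(b-b')-2\theta\|x-y\|^2\le-2\sigma\|x-y\|^2.$$

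Since $G(x,y)=\varepsilon b(a-a')$, we have

$$C=EP(f,\theta)=\mathbb R\times\{0\},\qquad T_{s,\theta}(a,b)=(a+s\varepsilon b,\,b)\quad\text{for all } s>0.$$

Take $x_0=(0,1)$, $r_n=t$ and $\alpha_n=\frac12$. The Euclidean plane satisfies (a). As $K=X$, condition (b) holds with $r=2$ and condition (c) holds with $\beta=1$. Nevertheless,

$$x_n=(nt\varepsilon,1),\qquad y_n=(nt\varepsilon,0),$$

and neither sequence has a convergent subsequence.

The step in [10] that fails for $\theta>\sigma$ is in the proof of its Proposition 3.1(2). The factor $1+2t(\sigma-\theta)$ is dropped there because it is positive, whereas it must be at least $1$.

We finish with the convergence of the iterates themselves. Under readings 1 and 2, the next theorem contains [10, Theorem 4.3]. It gives convergence of whole sequences, and it needs neither weak closedness of $K$ nor weak semicontinuity of $f$.

**Theorem 4.4.** *In the setting of Theorem 4.1, suppose also that $X$ is uniformly smooth, $S$ is relatively nonexpansive, $\liminf_n\alpha_n(1-\alpha_n)>0$ and $\inf_nr_n>0$.*

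1. *If $K$ meets every closed ball in a compact set, then $x_n\to\bar y$ and $u_n\to\bar y$ strongly.*
2. *If $J$ is weakly sequentially continuous, then $x_n\rightharpoonup\bar y$.*

*Proof.* As before, we may assume (C1). Fix $p\in C$. Write (2.2) with $z=u_{n+1}$, once for $u=x_n$ and once for $u=Sx_n$, and average with weights $\alpha_n$ and $1-\alpha_n$. The duality pairings cancel. Together with Proposition 3.1(1) and Definition 2.1, this gives

$$\phi(x_{n+1},u_{n+1})+\alpha_n\phi(u_{n+1},x_n)+(1-\alpha_n)\phi(u_{n+1},Sx_n)\le\phi(p,x_n)-\phi(p,x_{n+1})\to0.$$

At each of the points $x_n$, $u_n$ and $Sx_n$, the function $\phi(p,\cdot)$ is at most $\phi(p,x_0)$. So these sequences are bounded, by (2.1). Since $\Delta\le\phi$, (2.4) yields $x_n-u_n\to0$ and $x_n-Sx_n\to0$. In a uniformly smooth space, $J$ is uniformly continuous on bounded sets [15]. Hence $\xi_n=(Ju_n-Jx_n)/r_{n-1}\to0$.

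Let $x_{n_k}\rightharpoonup x$. Following Minty's device [14], put $w=T_{r_0,\theta}(x)$. By (3.1),

$$\big\langle\xi_{n_k}-r_0^{-1}(Jx-Jw),\,x_{n_k}-w\big\rangle\ge0.$$

In the limit, $\langle Jx-Jw,x-w\rangle\le0$. By (2.5), $x=w$, so $x\in EP(f,\theta)\subset K$. Since $S$ is relatively nonexpansive, $x\in C$. If moreover $Jx_{n_k}\rightharpoonup Jx$, then

$$h(p)-h(x)=\|p\|^2-\|x\|^2-2\langle Jx,p-x\rangle=\phi(p,x)\ge0\qquad\text{for all } p\in C,$$

and so $x=\bar y$.

Every subsequence of $\{x_n\}$ has a further subsequence $\{x_{n_k}\}$ that converges to some $x$, strongly in case (1) and weakly in case (2). In both cases $Jx_{n_k}\rightharpoonup Jx$, so $x=\bar y$. Together with $x_n-u_n\to0$, this proves both assertions. $\square$
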